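# Logarithmic Capacity and the Zones of Convex D-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal minimization algorithm of Censor and Zenios assumes that the D-function is jointly convex and that the iterates stay in an open zone. We determine how far these two requirements can be carried from linear to semi-infinite programming. Consider the zones cut from a box by linear inequalities whose coefficients are Lipschitz functions on a compact index set $E\subset\mathbb R^m$. Every such zone carries a $C^2$ function meeting both requirements, for all objectives, if and only if $E$ has zero logarithmic capacity. If the capacity is positive, the requirements conflict on a zone with two variables and $C^\infty$ coefficients, even when convexity is asked only in the second argument. We also prove matching worst-case bounds on how well a convex D-function can keep the iterates from the boundary. In this respect, the entropy is optimal for linear programming, up to a factor depending only on the dimension.

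**Key Words.** Proximal minimization algorithms, D-functions, joint convexity, semi-infinite programming, logarithmic capacity.

## 1. Introduction

Consider the optimization problem

$$\min\ F(x),\qquad \text{s.t. } x\in X, \tag{1}$$

with $F:\mathbb R^n\to\mathbb R$ convex and $X$ closed and convex. Censor and Zenios (Ref. 1) choose a convex function $f$ on the closure of an open convex set $S$, called the zone, and form

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Their PMD algorithm starts from $x(0)\in S$ and, with step sizes $c(t)>0$, computes

$$x(t+1)=\arg\min_{x\in X\cap\bar S}\{F(x)+[1/c(t)]D_f(x,x(t))\}. \tag{2}$$

Two of their assumptions pull in opposite directions. The iterates must remain in $S$, which calls for a gradient that blows up at the boundary. The function $D_f$ must be jointly convex, which limits the growth of the Hessian. On a polytope, the entropy of the slack variables does both. Ref. 1 closes by asking for further usable functions.

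In this paper, we let the inequalities that define $S$ be indexed by a compact set $E$. We prove that the two assumptions can be reconciled for all Lipschitz systems over $E$ exactly when $E$ has zero logarithmic capacity. In that case, a weighted entropy suffices. The main work is the converse, which must rule out every $C^2$ function, including nonseparable ones. We show that the Hessian of any function with a convex D-function defines a mass that is almost superadditive at a corner of the zone. With a suitable arrangement of corners, this mass behaves like a measure, and the gradient is controlled by a logarithmic potential. The argument is quantitative and also gives a sharp bound for finite $E$.

Bauschke and Borwein related the interiority of Bregman iterates to essential smoothness (Ref. 2). They also gave Hessian tests for joint and separate convexity of a given $D_f$ (Ref. 3). The two properties are used together, for example, by Bauschke, Combettes, and Noll (Ref. 4). By Lindblad's theorem (Ref. 5), the matrix entropy has both on the positive-definite matrices, so they are not confined to polyhedra. We know of no published criterion for when they can coexist.

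The closest limitation result that we know is due to Pauwels (Ref. 6). On a bounded zone, essential smoothness is compatible with Assumption A2 of Ref. 1 only if the zone is a polytope. That assumption is not needed for the envelope results of Ref. 1 (Propositions 3.2–3.4), or for the estimate of objective values by Chen and Teboulle (Ref. 7). Our obstruction does not use it, and the quantitative form applies to polygons as well.

Several of our tools have precedents. Proposition 3.2 below is an integrated form of the test in Ref. 3. Similar inequalities hold for the barriers with negative curvature of Nesterov and Tunçel (Ref. 8). The weights in the entropy are chosen by the method of Evans (Ref. 9). We also use the expression of energy as a sum over a tree (see Ref. 10) and Kaufman's averaging over projections (Ref. 11).

## 2. Zones and D-Functions for Semi-Infinite Systems

All zones in this paper are nonempty, bounded, open, and convex. As in Ref. 1, an *auxiliary function* is continuous and strictly convex on $\bar S$ and of class $C^2$ on $S$. The assumptions of Ref. 1 are the following.

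**Assumption A1.** The partial level sets of $D_f$ are bounded. This is automatic here.

**Assumption A2.** $y^k\to y^*$ implies $D_f(y^*,y^k)\to0$.

**Assumption A3.** $y^k\to y^*$ and $D_f(x^k,y^k)\to0$ imply $x^k\to y^*$.

**Assumption A4.** $D_f$ is convex on $\bar S\times S$.

**Assumption A5.** All iterates of (2) belong to $S$.

Our negative results need only a weaker form of Assumption A4.

**Assumption B.** $D_f(x,\cdot)$ is convex on $S$ for every $x\in\bar S$.

Proposition 3.2 of Ref. 1 asserts that the optimal value in (2) is convex in $x(t)$. Taking $X=\{x\}$ shows that Assumption B is necessary for that assertion to hold for all problems.

We call $f$ *steep* if $\|\nabla f(y)\|\to\infty$ as $y\to\partial S$. The following fact is standard; compare Ref. 2.

**Proposition 2.1.** If $f$ is steep, then Assumption A5 holds whenever $X\cap S\ne\emptyset$. Otherwise, for every $x(0)$ and $c(0)$, there is a linear $F$ for which $x(1)\in\partial S$, with $X=\bar S$.

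**Proof.** Extend $f$ by $+\infty$. By the sum rule, $f$ has a subgradient at the minimizer in (2). A steep function has none on $\partial S$; see Ref. 12, Theorems 23.8 and 26.1. If $f$ is not steep, a limit of gradients gives $\zeta\in\partial f(z)$ at some $z\in\partial S$. Then,

$$F(x)=\langle\nabla f(x(0))-\zeta,x\rangle/c(0) \tag{3}$$

yields $x(1)=z$. □

Let $E\subset\mathbb R^m$ be nonempty and compact. After a dilation, we assume that $\|u\|\le1/4$ on $E$.

**Definition 2.1.** A *system over $E$* consists of a bounded open box $Q\subset\mathbb R^n$ and functions $g_u(x)=\langle a(u),x\rangle+b(u)$, with $a,b$ Lipschitz on $E$, such that the zone

$$S=\{x\in Q\mid g_u(x)>0,\ \forall u\in E\}$$

is nonempty. The system is *normalized* if $Q=(-10,10)^n$, $\|a(u)\|\le3$, $1\le b(u)\le3$, and $a,b$ are 1-Lipschitz. An auxiliary function on its zone is *normalized* if $D_f(x,0)\le1$ on $\bar S$.

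Every auxiliary function on such a zone has a normalized positive multiple. For $\delta>0$, put

$$\beta_\delta(f)=\inf\{\|\nabla f(x)-\nabla f(0)\|\mid x\in S,\ \operatorname{dist}(x,\partial S)\le\delta\},$$

and let $\beta_0(f)=\sup_{\delta>0}\beta_\delta(f)$. Thus, $f$ is steep iff $\beta_0(f)=\infty$.

The number $\beta_\delta$ measures the margin in Assumption A5. If $f$ is steep, $X=\bar S$, $x(0)=0$, and $F(x)=\langle q,x\rangle$, then

$$\nabla f(x(t))-\nabla f(0)=-[c(0)+\dots+c(t-1)]\,q .$$

Hence, $\beta_\delta(f)$ is the least total step size with which a linear objective of unit norm can bring an iterate within $\delta$ of the boundary.

For a probability measure $\omega$ and $0\le\delta\le1/4$, define the potential and the energy by

$$U_\delta^\omega(u)=\int\log\frac{e}{\|u-u'\|+\delta}\,d\omega(u'),\qquad I_\delta(\omega)=\int U_\delta^\omega\,d\omega .$$

Let $V_\delta(E)\ge1$ be the minimum of $I_\delta$ over probability measures on $E$. By weak compactness and monotone convergence, the minimum is attained and $V_\delta(E)\uparrow V_0(E)$ as $\delta\downarrow0$. The set $E$ has *zero logarithmic capacity* if $V_0(E)=\infty$.

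Below, $C$ denotes a positive absolute constant that may change from line to line. A subscript $n$ or $m$ indicates dependence on that dimension.

## 3. Boundary Analysis of Convex D-Functions

Proposition 3.1 shows what weighted entropies achieve. Propositions 3.2 and 3.3 contain Hessian estimates, which lead to the corner inequality of Proposition 3.4. Proposition 3.5 iterates this inequality along a Cantor set, and Proposition 3.6 produces such a set from any measure of finite energy. The main result is Proposition 3.7.

**Proposition 3.1.** Let $0\le\delta\le1/4$. The zone of every normalized system over $E$ carries a normalized auxiliary function that satisfies Assumptions A1, A3, A4, and

$$\beta_\delta(f)\ge V_\delta(E)/C_n .$$

If $V_0(E)=\infty$, the zone of every system over $E$ carries a steep auxiliary function satisfying these three assumptions.

**Proof.** Let $f_Q$ be the sum of $g\log g$ over the $2n$ slacks $g$ of the box. For a probability measure $\omega$ on $E$, put

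$$f_\omega(x)=f_Q(x)+\int g_u(x)\log g_u(x)\,d\omega(u). \tag{4}$$

This is an auxiliary function. It is strongly convex, which gives Assumption A3. Assumption A4 follows from the joint convexity of $t\log(t/t')-t+t'$.

Let the system be normalized, so that $D_{f_\omega}(x,0)\le C_n$, and let $\delta>0$. Each slack $g$ enters $\langle\nabla f_\omega(x)-\nabla f_\omega(0),x\rangle$ through the term

$$[g(x)-g(0)]\log[g(x)/g(0)]\ge\max\{0,\tfrac12\log[1/g(x)]-1\}. \tag{5}$$

Suppose that $\operatorname{dist}(x,\partial S)\le\delta$. Some constraint is active at the nearest boundary point. Thus, either a slack of the box is at most $\delta$ at $x$, or there is $u_0\in E$ with

$$g_u(x)\le C_n(\|u-u_0\|+\delta),\qquad\forall u\in E .$$

Since $U_\delta^\omega\le\log(e/\delta)$, both cases give

$$\min_E U_\delta^\omega\le C_n[1+\beta_\delta(f_\omega)]. \tag{6}$$

The zone contains the open ball of radius $1/3$ about $0$, so $\|x\|\ge1/12$. Strong convexity gives $\beta_\delta(f_\omega)\ge1/C$, and the 1 in (6) may be dropped.

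Let $\omega_\delta$ minimize $I_\delta$. Mixing it with a small point mass shows that $U_\delta^{\omega_\delta}\ge V_\delta(E)$ on $E$. This proves the first assertion for $\delta>0$. It also follows for $\delta=0$ if $V_0(E)<\infty$, by choosing $\delta'>0$ with $V_{\delta'}\ge V_0/2$.

If $V_0(E)=\infty$, choose $\delta_j>0$ with $V_{\delta_j}\ge4^j$, and put $\omega=\sum_{j\ge1}2^{-j}\omega_{\delta_j}$. Then $U_{\delta_j}^\omega\ge2^j$ on $E$, and $f_\omega$ is steep by (6). For a general system, move the origin into $S$. Estimates (5) and (6) then hold with constants depending on the system, and $f_\omega$ is again steep. □

Write $H(y)=\nabla^2f(y)$ and $|q|_y=\langle H(y)q,q\rangle^{1/2}$.

**Proposition 3.2.** Let Assumption B hold. For $y\in S$, $z\in\bar S$, and $0<t\le1$,

$$tH(z+t(y-z))\preceq H(y). \tag{7}$$

For $x,y,z\in S$,

$$\langle H(y)(x-y),z-y\rangle\ge-|x-z|_z^2. \tag{8}$$

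**Proof.** Put $y_\tau=z+\tau(y-z)$. The derivative of $[f(y_\tau)-f(z)]/\tau$ is $D_f(z,y_\tau)/\tau^2$. Therefore,

$$f(y)-f(z)-[f(y_t)-f(z)]/t=\int_t^1D_f(z,y_\tau)\,\tau^{-2}\,d\tau .$$

The right-hand side is convex in $y$. Taking the Hessian of the left-hand side gives (7).

The gradient of $D_f(x,\cdot)$ at $y$ is $-H(y)(x-y)$. By convexity,

$$\langle H(y)(x-y),z-y\rangle\ge D_f(x,y)-D_f(x,z)\ge-D_f(x,z).$$

Finally, Taylor's formula and (7) give

$$D_f(x,z)=\int_0^1t\,|x-z|^2_{x+t(z-x)}\,dt\le|x-z|_z^2 .\qquad\square$$

We now work in the plane, with zones bounded by tangents to a parabola. For a nonempty compact $K\subset[0,1]$, put

$$\ell_s(x)=1+s^2-2sx_1+x_2,\qquad S_K=\{x\in(-10,10)^2\mid \ell_s(x)>0,\ \forall s\in K\}.$$

In Propositions 3.3–3.5, $f$ is an auxiliary function on $S_K$ that satisfies Assumption B and $D_f(\cdot,0)\le1$. After subtracting an affine function, we have $\nabla f(0)=0$ and $0\le f\le1$.

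For $\sigma,\varepsilon\in[0,1]$, let

$$y(\sigma,\varepsilon)=(\sigma,\ \sigma^2+\varepsilon^2-1),\qquad v=(0,1),\qquad w_\sigma=(-1/2,-\sigma).$$

Then, $\ell_s(y(\sigma,\varepsilon))=(s-\sigma)^2+\varepsilon^2$. Adding $v$ to a point raises $\ell_s$ by 1, and adding $w_\sigma$ raises it by $s-\sigma$. For $\varepsilon>0$, the mass mentioned in the introduction is

$$\mu(\sigma,\varepsilon)=\varepsilon^2|v|^2_{y(\sigma,\varepsilon)} .$$

We shall often use (7) in the following form. If $y,y'\in S_K\cap[-3,3]^2$ and $0<t\le1/2$, then

$$\ell_s(y')\ge t\,\ell_s(y),\ \forall s\in K\quad\Longrightarrow\quad tH(y')\preceq H(y). \tag{9}$$

Indeed, $z=(y'-ty)/(1-t)$ lies in $[-9,9]^2$ and has $\ell_s(z)\ge0$ on $K$, so $z\in\bar S_K$.

**Proposition 3.3.** For $\sigma\in[0,1]$ and $0<\varepsilon\le1$, the mass $\mu(\sigma,\varepsilon)$ is nondecreasing in $\varepsilon$ and at most 36. Moreover,

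$$\mu(\sigma',\varepsilon)\le3\mu(\sigma,\varepsilon),\qquad\text{if }\sigma'\in[0,1],\ |\sigma'-\sigma|\le\varepsilon, \tag{10}$$

$$|w_\sigma|_{y(\sigma,\varepsilon)}\le8\log(e/\varepsilon). \tag{11}$$

**Proof.** Monotonicity is (7) with $z=y(\sigma,0)$. Inequality (10) is (9) with $t=1/3$, because

$$(s-\sigma)^2+\varepsilon^2\le2(s-\sigma')^2+3\varepsilon^2 .$$

The closed ball of radius $1/3$ about $y^1=y(\sigma,1)$ lies in $S_K$. By (7), $H\succeq H(y^1)/2$ on this ball. For $\|q\|=1/3$, we obtain

$$\tfrac12|q|^2_{y^1}\le f(y^1+q)+f(y^1-q)-2f(y^1)\le2 .$$

Thus, $|q|_{y^1}\le6\|q\|$ for all $q$, and $\mu\le36$.

To prove (11), write $y=y(\sigma,\varepsilon)$ and $w=w_\sigma$, and suppose first that $f$ is smooth. The points $y\pm\varepsilon w$ belong to $S_K$. Use them as $z$ in (7) and differentiate at $t=1$, to get

$$\pm\varepsilon\nabla^3f(y)[w]\preceq H(y).$$

Hence, $\varepsilon|\nabla^3f(y)[w,w,v]|\le|w|_y|v|_y$. Since $dy/d\varepsilon=2\varepsilon v$ and the third derivative is symmetric,

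$$\big|(d/d\varepsilon)|w|_y^2\big|\le2|w|_y|v|_y .$$

Integration gives

$$(1+|w|_y^2)^{1/2}\le(1+|w|_{y^1}^2)^{1/2}+\int_\varepsilon^1|v|_{y(\sigma,r)}\,dr. \tag{12}$$

The instances of (7) used for (12) involve only a compact subset of $S_K$. They hold for small translates of $f$, and therefore for its mollifications. Passing to the limit proves (12) for $f\in C^2$. The right-hand side of (12) is at most $\sqrt{46}+6\log(1/\varepsilon)$. □

A gap of $K$ produces a corner of $S_K$. The next proposition shows that the masses at the two ends of the gap must both be drawn from the mass above the corner.

**Proposition 3.4.** Let $0<h\le\eta\le1/16$ and $r=\eta^3h$. Suppose that $[\sigma-h,\sigma+h]\subset[0,1]$ and that $K$ does not meet the interior of this interval. If $\sigma_\pm\in[0,1]$ and $|\sigma_\pm-(\sigma\pm h)|\le r$, then

$$\mu(\sigma_-,r)+\mu(\sigma_+,r)\le\mu(\sigma,h/\eta)+C\eta\log^2(e/r). \tag{13}$$

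**Proof.** Put $\Lambda=\log(e/r)$, $\xi=(s-\sigma)/h$, and $W=\xi^2-1$. For $s\in K$, we have $W\ge2(|\xi|-1)\ge0$. Let $y\in S_K$ be the point with

$$\ell_s(y)=h^2(W+\eta^2),$$

and define $A(q,q')=\eta^2h^2\langle H(y)q,q'\rangle$. Put

$$k_\pm=(1/2+\eta)v\pm w_\sigma/(2h),\qquad\text{so that}\qquad k_++k_-=(1+2\eta)v .$$

We bound $A(v,v)$ from above, and then $A(k_+,k_-)$ and $A(k_\pm,k_\pm)$ from below. All points to which (9) is applied lie in $[-3,3]^2$.

*Step 1.* With $t=\eta^4/(1+\eta^2)$,

$$\ell_s(y)-t\,\ell_s(y(\sigma,h/\eta))=(1-t)h^2W\ge0,\qquad s\in K .$$

By (9),

$$A(v,v)\le(1+\eta^2)\,\mu(\sigma,h/\eta). \tag{14}$$

*Step 2.* Let $z_\pm=y+h^2k_\pm$. On $K$, we have $(1\pm\xi)/2\ge-W/4$, and so

$$\ell_s(z_\pm)\ge h^2(3W/4+\eta)\ge(\eta/2)h^2(W+2)=(\eta/2)\,\ell_s(y(\sigma,h)).$$

Thus, $z_\pm\in S_K$, and $H(z_-)\preceq(2/\eta)H(y(\sigma,h))$ by (9). Since $z_+-z_-=hw_\sigma$, inequalities (8) and (11) yield

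$$h^4\langle H(y)k_+,k_-\rangle\ge-h^2|w_\sigma|_{z_-}^2\ge-128h^2\Lambda^2/\eta ,$$

that is,

$$A(k_+,k_-)\ge-128\eta\Lambda^2. \tag{15}$$

*Step 3.* Put $y_\pm=y(\sigma_\pm,r)$, $\xi_\pm=(\sigma_\pm-\sigma)/h$, and $t=\eta^4/(1+3\eta)$. Since $|\xi_\pm|\le1+\eta^3$, we have, for all real $\xi$,

$$(\xi-\xi_\pm)^2-t\xi^2\ge-t\xi_\pm^2/(1-t)\ge-t(1+3\eta^3).$$

Also, $t(\eta^2+3\eta^3)=\eta^6$. Together, these give

$$(\xi-\xi_\pm)^2+\eta^6\ge t(W+\eta^2),$$

which says that $\ell_s(y_\pm)\ge t\,\ell_s(y)$. By (9),

$$(1+3\eta)A(k_\pm,k_\pm)\ge r^2|k_\pm|^2_{y_\pm}.$$

Now,

$$k_\pm=(1/2+\eta\pm\xi_\pm/2)\,v\pm w_{\sigma_\pm}/(2h),$$

and the coefficient of $v$ is at least 1. By (11),

$$r|k_\pm|_{y_\pm}\ge\mu(\sigma_\pm,r)^{1/2}-4\eta^3\Lambda .$$

Using $\mu\le36$, we conclude that

$$(1+3\eta)A(k_\pm,k_\pm)\ge\mu(\sigma_\pm,r)-48\eta^3\Lambda. \tag{16}$$

Substitute (14)–(16) into

$$(1+2\eta)^2A(v,v)=A(k_+,k_+)+A(k_-,k_-)+2A(k_+,k_-).$$

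Since $\mu\le36$, the factors $1+O(\eta)$ contribute only $O(\eta)$, and (13) follows. □

Let $\alpha$ range over the finite words in the letters $-,+$, and let $|\alpha|$ be the length of $\alpha$.

**Definition 3.1.** Let $J_\alpha$ be closed intervals of lengths $d_\alpha>0$, with $J_\emptyset=[0,d_\emptyset]$. Suppose that $J_{\alpha-}$ shares the left endpoint of $J_\alpha$ and that $J_{\alpha+}$ shares the right endpoint. Put $L_\alpha=\log(e/d_\alpha)$. If

$$d_\emptyset\le2^{-60},\qquad d_{\alpha\pm}\le d_\alpha\,(2^{|\alpha|+1}L_\alpha)^{-60}, \tag{17}$$

then $K=\bigcap_k\bigcup_{|\alpha|=k}J_\alpha$ is a *lacunary Cantor set*. The gap between $J_{\alpha-}$ and $J_{\alpha+}$ is denoted by $(\sigma_\alpha-h_\alpha,\sigma_\alpha+h_\alpha)$.

Such a set has Lebesgue measure zero, and $d_\alpha/4\le h_\alpha\le d_\alpha/2$.

**Proposition 3.5.** Let $K$ be a lacunary Cantor set, and let $\nu$ be a probability measure on $K$ with $I_0(\nu)<\infty$. Then, there is $s\in K$ such that

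$$\|\nabla f(y(s,\varepsilon))\|\le CI_0(\nu),\qquad0<\varepsilon\le1 .$$

**Proof.** We attach a mass to each word, select a branch on which the masses are dominated by $\nu$, and integrate along that branch.

*Step 1.* For $|\alpha|=k$, put

$$\eta_\alpha=16^{-k-1}L_\alpha^{-2},\qquad r_\emptyset=1,\qquad r_{\alpha\pm}=\eta_\alpha^3h_\alpha .$$

We claim that

$$d_\alpha\le\eta_\alpha r_\alpha,\qquad\forall\alpha. \tag{18}$$

We use the inequality $1+\log(1/\rho)\le4\rho^{-1/4}$, $0<\rho\le1$. For the empty word, it gives $d_\emptyset/\eta_\emptyset\le256\,d_\emptyset^{1/2}\le1$. For a child $\alpha'$ of $\alpha$, put $\rho=d_{\alpha'}/d_\alpha$. Then, $L_{\alpha'}\le4L_\alpha\rho^{-1/4}$, and by (17),

$$d_{\alpha'}/(\eta_{\alpha'}r_{\alpha'})\le2^{16k+26}L_\alpha^8\,\rho^{1/2}\le1 .$$

By (18), Proposition 3.4 applies to the gap of $J_\alpha$, with $\eta=\eta_\alpha$ and $\sigma_\pm=\sigma_{\alpha\pm}$. Its error term is at most $C(\eta_\alpha L_\alpha^2+\eta_\alpha^{1/2})\le C_*4^{-k}$, with $C_*$ absolute. Also, $h_\alpha/\eta_\alpha\le r_\alpha$. By the monotonicity of $\mu$, the numbers

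$$M_\alpha=\mu(\sigma_\alpha,r_\alpha)+2C_*4^{-|\alpha|}$$

satisfy

$$M_{\alpha-}+M_{\alpha+}\le M_\alpha,\qquad M_\emptyset\le C. \tag{19}$$

*Step 2.* Put $p_\alpha=\nu(J_\alpha)$, and call $\alpha$ *heavy* if $M_\alpha>4M_\emptyset p_\alpha$. By (19), the sum of $M_\alpha$ over the heavy words with no heavy proper prefix is at most $M_\emptyset$. Hence, the union of the intervals of all heavy words has $\nu$-measure at most $1/4$.

Define

$$\Psi(s)=\sum_{\alpha:\,s\in J_\alpha}p_\alpha\log(r_\alpha/h_\alpha).$$

Let $s\ne s'$ be points of $K$, and let $\gamma$ be the longest word with $s,s'\in J_\gamma$. Since $r_{\alpha\pm}\le h_\alpha$,

$$\sum_{\alpha:\,s,s'\in J_\alpha}\log(r_\alpha/h_\alpha)\le\log(1/h_\gamma)\le\log(4/|s-s'|).$$

Integrating against $\nu\otimes\nu$ gives $\int\Psi\,d\nu\le2I_0(\nu)$. By Markov's inequality, there is $s\in K$ with $\Psi(s)\le4I_0(\nu)$ that lies in the interval of no heavy word.

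*Step 3.* Let $s\in J_\alpha$. By (18), $|s-\sigma_\alpha|\le r_\alpha$. Proposition 3.3 gives

$$\mu(s,\varepsilon)\le3M_\alpha\le Cp_\alpha,\qquad\varepsilon\le r_\alpha .$$

Moreover, again by (18),

$$\log(r_\alpha/r_{\alpha\pm})=\log(r_\alpha/h_\alpha)+3\log(1/\eta_\alpha)\le4\log(r_\alpha/h_\alpha).$$

Put $y=y(s,\varepsilon)$ and $y^1=y(s,1)$. Summing along the branch of $s$, we obtain

$$\langle\nabla f(y^1)-\nabla f(y),v\rangle=2\int_\varepsilon^1\mu(s,r)\,\frac{dr}{r}\le C\Psi(s)\le CI_0(\nu). \tag{20}$$

Since $0\le f\le1$, convexity gives $\langle\nabla f(y),y^1+q-y\rangle\le1$ for $\|q\|\le1/3$. Thus,

$$\|\nabla f(y)\|/3\le1-(1-\varepsilon^2)\langle\nabla f(y),v\rangle .$$

The case $\varepsilon=1$ gives $\|\nabla f(y^1)\|\le3$. The general case then follows from (20). □

**Proposition 3.6.** Let $\omega$ be a probability measure on $[0,1]$ with $V=I_0(\omega)<\infty$. There are a lacunary Cantor set $K$, a probability measure $\nu$ on $K$, and affine functions

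$$\lambda_t(x)=a_1(t)x_1+x_2+b(t),\qquad t\in\mathbb R,$$

with the following properties:

(i) $I_0(\nu)\le CV$;

(ii) $a_1$ and $b$ are of class $C^\infty$ and $(1/4)$-Lipschitz;

(iii) every $\lambda_t$ is a convex combination of functions $\ell_s$, $s\in K$;

(iv) every $\ell_s$, $s\in K$, equals $\lambda_t$ for some $t\in\operatorname{supp}\omega$.

**Proof.** We first cut gaps of small mass out of $[0,1]$, then construct $K$, and finally match the two families of gaps.

*Step 1.* The measure $\omega$ has no atoms. Start from $P_\emptyset=[0,1]$. Suppose that the closed interval $P_\alpha$ has been defined, with $|\alpha|=k$ and mass $\omega_\alpha=\omega(P_\alpha)$. Divide it into three consecutive intervals of equal mass, and let $T_\alpha$ be the middle one. Divide $T_\alpha$ into $2^k$ intervals of equal length, and let $G_\alpha$ be the interior of one of least mass. Let $P_{\alpha-}$ and $P_{\alpha+}$ be the left and right components of $P_\alpha\setminus G_\alpha$. Then,

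$$\omega_\alpha/3\le\omega_{\alpha\pm}\le2\omega_\alpha/3,\qquad\omega_{\alpha-}+\omega_{\alpha+}\ge(1-2^{-k}/3)\,\omega_\alpha .$$

Define $p_\emptyset=1$ and $p_{\alpha\pm}=p_\alpha\omega_{\alpha\pm}/(\omega_{\alpha-}+\omega_{\alpha+})$. Since $\prod_{k\ge0}(1-2^{-k}/3)\ge1/3$,

$$p_\alpha\le3\omega_\alpha,\qquad p_{\alpha-}^2+p_{\alpha+}^2\le(5/9)p_\alpha^2. \tag{21}$$

Consider the pairs $t<t'$ in $T_\alpha$ with $\omega([t,t'])\ge\omega_\alpha/6$. They have product measure $\omega_\alpha^2/72$. A given pair occurs for at most two words. Indeed, these words lie on one branch, their masses differ by at most a factor of 2, and $(2/3)^2<1/2$. Therefore,

$$\sum_\alpha\omega_\alpha^2\log(e/|T_\alpha|)\le144V .$$

Put $c_\alpha=\log(1/|G_\alpha|)=\log(1/|T_\alpha|)+|\alpha|\log2$. By (21), $\sum_\alpha p_\alpha^2c_\alpha\le CV$. Choosing numbers $n_k\ge1$ that tend to infinity slowly enough, we still have

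$$\sum_\alpha n_{|\alpha|}\,p_\alpha^2c_\alpha\le CV. \tag{22}$$

*Step 2.* Define a lacunary Cantor set $K$ by

$$d_\emptyset=2^{-60}|G_\emptyset|^{n_0},\qquad d_{\alpha\pm}=d_\alpha(2^{k+1}L_\alpha)^{-60}\,|G_{\alpha\pm}|^{n_{k+1}},\quad k=|\alpha|,$$

and define $\nu$ by $\nu(J_\alpha)=p_\alpha$. Since $60\log L\le L/5+C$ for $L\ge1$,

$$L_{\alpha\pm}\le(6/5)L_\alpha+C(k+1)+n_{k+1}c_{\alpha\pm}.$$

By (21), the sums $Z_k=\sum_{|\alpha|=k}p_\alpha^2L_\alpha$ satisfy

$$Z_{k+1}\le(2/3)Z_k+C(k+1)(5/9)^k+n_{k+1}\sum_{|\alpha|=k+1}p_\alpha^2c_\alpha .$$

Also, $Z_0\le C+n_0c_\emptyset$. Hence, $\sum_kZ_k\le CV$ by (22). The measure $\nu$ has no atoms, and $J_{\alpha-}$ and $J_{\alpha+}$ are at least $d_\alpha/2$ apart. Thus,

$$I_0(\nu)\le\sum_\alpha2p_{\alpha-}p_{\alpha+}(L_\alpha+\log2)\le\sum_kZ_k ,$$

which proves (i).

*Step 3.* Fix a nondecreasing $C^\infty$ function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $\chi'\le2$. Put $\chi_\alpha(t)=\chi((t-\inf G_\alpha)/|G_\alpha|)$ and

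$$\lambda_t=\ell_0+\sum_\alpha\chi_\alpha(t)\,(\ell_{\sigma_\alpha+h_\alpha}-\ell_{\sigma_\alpha-h_\alpha}). \tag{23}$$

The coefficients of the difference in parentheses are at most $2d_\alpha$ in absolute value, and

$$d_\alpha\le2^{-60(k+1)}|G_\alpha|^{n_k},\qquad k=|\alpha| .$$

There are $2^k$ words of length $k$, and $n_k\to\infty$. Hence, every termwise derivative of the series converges uniformly. Since $n_k\ge1$, the absolute values of the first derivatives sum to less than $1/4$. This proves (ii).

The intervals $G_\alpha$ are disjoint and occur in the same order as the gaps of $K$. Let $s\in K$, and let $t$ belong to $P_\alpha$ for all $\alpha$ with $s\in J_\alpha$. Then, $\chi_\gamma(t)$ equals 1 if the gap of $J_\gamma$ lies to the left of $s$, and 0 otherwise. Since $K$ is a null set and $s\mapsto\ell_s$ is smooth, (23) gives $\lambda_t=\ell_s$. By compactness, such a $t$ exists in $\operatorname{supp}\omega$. This proves (iv).

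Any other point of $[0,1]$ lies in some $G_\alpha$. The endpoints of $G_\alpha$ correspond to $s=\sigma_\alpha\pm h_\alpha$, and only $\chi_\alpha$ varies between them. Thus, $\lambda_t$ is a convex combination of $\ell_{\sigma_\alpha-h_\alpha}$ and $\ell_{\sigma_\alpha+h_\alpha}$ there. On each side of $[0,1]$, $\lambda_t$ is constant in $t$. This proves (iii). □

We can now prove the main result.

**Proposition 3.7.** Let $E\subset\mathbb R^m$ be nonempty and compact, with $\|u\|\le1/4$ on $E$.

(a) For every $0\le\delta\le1/4$, there is a normalized system over $E$, with $n=2$ and $C^\infty$ coefficients, such that every normalized auxiliary function on its zone that satisfies Assumption B has

$$\beta_\delta(f)\le C_mV_\delta(E).$$

Thus, Proposition 3.1 is sharp up to constants depending only on the dimensions.

(b) The following statements are equivalent:

(b1) $E$ has zero logarithmic capacity.

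(b2) The zone of every system over $E$ carries an auxiliary function that satisfies Assumptions A1, A3, A4, and also A5 for every problem (1) with $X\cap S\neq\emptyset$.

(b3) The zone of every system over $E$ with $n=2$ and $C^\infty$ coefficients carries an auxiliary function that satisfies Assumption B, and also A5 for every linear $F$ with $X=\bar S$.

**Proof.** We reduce $E$ to a subset of the line, construct the system, and then deduce (b).

*Step 1.* In (a), we may assume that $V_\delta(E)<\infty$. Take independent random variables as follows: $u,u'$ distributed according to a minimizer of $I_\delta$; $\tau,\tau'$ uniform on $[0,\delta]$, or zero if $\delta=0$; and $\theta$ uniform in the unit ball of $\mathbb R^m$. Given $u$ and $u'$, the variable

$$Y=\langle\theta,u-u'\rangle+\tau-\tau'$$

has a density bounded by

$$\min\{C_m/\|u-u'\|,\ 1/\delta\}\le C_m/(\|u-u'\|+\delta).$$

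A variable $Y$ with density at most $R$ satisfies $\mathbb E\log(1/|Y|)\le1+\log(2R)$. It follows that

$$\mathbb E\log(e/|Y|)\le V_\delta(E)+C_m\le C_mV_\delta(E).$$

Fix $\theta$ for which the conditional expectation obeys this bound, and put $\pi(u)=1/2+\langle\theta,u\rangle$. The law $\omega$ of $\pi(u)+\tau$ then satisfies

$$\operatorname{supp}\omega\subset\pi(E)+[0,\delta]\subset[0,1],\qquad I_0(\omega)\le C_mV_\delta(E).$$

*Step 2.* Apply Proposition 3.6 to $\omega$, and take $Q=(-10,10)^2$ and $g_u=\lambda_{\pi(u)}$. By (ii) and (iii), this system is normalized and has $C^\infty$ coefficients, and its zone $S$ contains $S_K$.

Let $f$ be a normalized auxiliary function on $S$ satisfying Assumption B. Proposition 3.5, applied to its restriction to $\bar S_K$, gives $s\in K$ with

$$\|\nabla f(y(s,\varepsilon))-\nabla f(0)\|\le C_mV_\delta(E),\qquad0<\varepsilon\le1 .$$

By (iv), $\ell_s=\lambda_t$, where $|t-\pi(u)|\le\delta$ for some $u\in E$. By (ii),

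$$g_u(y(s,\varepsilon))\le\varepsilon^2+\delta/2 .$$

The coefficient of $x_2$ in $g_u$ is 1, so the distance from $y(s,\varepsilon)$ to $\partial S$ is also at most $\varepsilon^2+\delta/2$. Letting $\varepsilon\to0$ proves (a), both for $\delta>0$ and for $\delta=0$.

*Step 3.* Propositions 3.1 and 2.1 show that (b1) implies (b2), and (b2) clearly implies (b3). If (b1) fails, take the system given by (a) with $\delta=0$. No auxiliary function on its zone that satisfies Assumption B is steep. By Proposition 2.1, (b3) fails. □

## 4. Linear Programming Case, Cantor Case, and Other Cases

Suppose that the zone is cut from $(-10,10)^n$ by $N$ inequalities with $\|a\|\le3$ and $1\le b\le3$. The entropy (4) with equal weights satisfies Assumptions A1–A4 and is steep. Using only the active term in (5), we find that, after normalization,

$$\beta_\delta(f)\ge[1+N^{-1}\log(1/\delta)]/C_n,\qquad0<\delta\le1/4 .$$

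On the other hand, the uniform measure on $E=\{i/(4N)\mid1\le i\le N\}$ shows that $V_\delta(E)\le C+N^{-1}\log(1/\delta)$. By Proposition 3.7(a), for each $N$ and $\delta$ there is such a zone, a polygon with at most $N+4$ sides, on which

$$\beta_\delta(f)\le C[1+N^{-1}\log(1/\delta)]$$

for every normalized $f$ satisfying Assumption B. Take $\delta=e^{-N}$ with $N\ge2$. Whichever steep function of this kind is used, some linear objective of unit norm brings the algorithm within $e^{-N}$ of the boundary, with a total step size bounded independently of $N$. In the worst case, therefore, no convex D-function improves on the entropy of Ref. 1 by more than a constant factor in $\beta_\delta$.

For lacunary Cantor sets, the criterion applies to each individual zone. By Propositions 3.1 and 3.5, $S_K$ carries a steep auxiliary function satisfying Assumption A4, or Assumption B, iff $K$ has zero logarithmic capacity. For example, fix $\kappa>1$ and let

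$$d_\alpha=\exp(-R\kappa^{|\alpha|}),$$

with $R$ large enough for (17) to hold. Put $L_k=1+R\kappa^k$. The uniform measure on $K$ has energy at most $\sum_k2^{-k}L_k$. Every probability measure on $K$ has energy at least $\sum_{k\ge1}2^{-k}(L_k-L_{k-1})$, because $\sum_{|\alpha|=k}p_\alpha^2\ge2^{-k}$. Thus, joint convexity and steepness are compatible on this explicit planar zone exactly when $\kappa\ge2$.

The failure of Assumption A5 in Proposition 3.7 is not merely termination at a solution. For $\delta=0$, the proof gives a subgradient $\zeta$ at the boundary point $z=y(s,0)$. Near $z$, the zone contains the region above the parabola $x_2=x_1^2-1$, so its normal cone at $z$ is a ray. With the objective (3), the iterate $x(1)=z$ is optimal only if $\zeta-\nabla f(x(0))$ lies on this ray. Since $\nabla f$ is continuous and injective, hence open, this happens only for a nowhere dense set of starting points. From any other start, the first iterate is not optimal and the second step of (2) is undefined.

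Each of the two requirements can be met separately on every bounded zone. The function $\|x\|^2$ satisfies Assumption A4. If $\varphi$ is a self-concordant barrier with parameter $\vartheta$, then $\exp(-\varphi/\vartheta)$ is concave and vanishes on the boundary (Ref. 13), so $\|x\|^2-\exp(-\varphi/2\vartheta)$ is steep.

Three limits of the results should be noted. First, we do not assert Assumption A2 for (4) when $E$ is infinite; by Ref. 6, a steep function violates it unless the zone is a polytope. Second, positive capacity yields some bad system over $E$, but other systems may be good. The disk, for instance, carries the entropy of $2\times2$ symmetric matrices. Third, the coefficients in (23) are not real analytic, and we do not know the threshold for analytic systems.
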